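\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}{Lemma}[subsection]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal C}
\newcommand{\Err}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\tr}{tr}

\title{PI-Mesh: Minimax-Optimal Black-box Optimization\\ under Linear and Nonlinear Elliptic PDEs}
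\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expensive black-box objective often solves a known partial differential equation (PDE) whose right-hand side is cheap to measure. The regret bound of PINN-BO for this problem grows at the same rate as a bound that ignores the PDE. We determine how much the PDE can help. For Mat\'ern-$\nu$ objectives in dimension $d$ and an elliptic equation of order $m$, which may be fully nonlinear if $\nu\ge 2m+d$, we find the minimax regret as a function of the number $T$ of function evaluations and the number $N$ of PDE observations. As $N$ grows, it falls from $T^{(\nu+d)/(2\nu+d)}$ to $T^{(\nu+d-1)/(2\nu+d-1)}$, and it reaches the second rate with $N=o(T)$. Our upper and lower bounds agree up to constants for every $N$ when $d<2m$, which includes second-order equations in two and three dimensions. For $d\ge 2m$ they agree up to a polylogarithmic change of $N$. For arbitrary kernels and linear operators, we improve the PINN-BO bound by the square root of the maximum information gain and give a nearly matching lower bound.
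\end{abstract}

\section{Introduction}
\label{sec:intro}

Black-box optimization seeks the minimum of a function that is accessible only through costly, noisy evaluations. Its difficulty is well understood for functions of bounded norm in a reproducing kernel Hilbert space (RKHS). Up to logarithms, the optimal cumulative regret after $T$ evaluations is $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain \cite{valko,camilleri,ma}. For the Mat\'ern-$\nu$ kernel in dimension $d$, this is $T^{(\nu+d)/(2\nu+d)}$ \cite{scarlett,janz}.

Objectives that come from physics usually satisfy a PDE as well. Phan-Trong, Tran, Shilton and Gupta \cite{pinnbo} posed the problem
\[
\min_{x\in\D}f(x)\quad\text{s.t.}\quad \N[f]=g,
\]
in which the differential operator $\N$ is known, the boundary conditions are unknown, and $g$ can be measured cheaply with noise. Their main theorem states that their algorithm, PINN-BO, has regret
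\begin{equation}
\label{eq:old}
\widetilde O\Big(\sqrt{T(\gamma_T-I_0)}+\sqrt{T\gamma_T}\sqrt{\gamma_T-I(f;\mathbf Y_T;\mathbf U_r)-I_0}\Big).
\end{equation}
The subtracted terms measure the information in the PDE data $\mathbf U_r$. They stay bounded under the hypotheses of that theorem (Remark~\ref{rem:compare}), so \eqref{eq:old} is of order $\gamma_T\sqrt T$. The proof treats $\N$ as linear, and no lower bound is given.

We ask for the best possible regret with $N$ observations of $g$. Let $\D=[0,1]^d$ with $d\ge2$, let $s=\nu+d/2$, and let
\[
\F=\{f:\|f\|_{H^s(\D)}\le B\},\qquad \N[f](x)=F\big(x,Jf(x)\big),\qquad Jf=(\partial^\alpha f)_{|\alpha|\le m}.
\]
Here $H^s(\D)$ is the Mat\'ern-$\nu$ RKHS up to equivalence of norms, and $F$ is smooth and elliptic. With $N_0=T^{1-m/s}$, the answer is governed by
\begin{equation}
\label{eq:rate}
\Psi(T,N)=T^{\frac{\nu+d-1}{2\nu+d-1}}+
\begin{cases}
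T^{\frac{\nu+d}{2\nu+d}}, & N\le N_0,\\[2pt]
\sqrt T\,(T/N)^{\frac d{4m}}, & N>N_0,\ d\le 2m,\\[2pt]
T\,N^{-\frac{\nu}{2\nu+d-2m}}, & N>N_0,\ d>2m.
\end{cases}
\end{equation}
The first term is the cost of the unknown boundary data. The second is the cost of knowing $g$ only approximately. It is continuous and nonincreasing in $N$, and it equals the first term at
\[
N_1=T^{1-\frac{2m(d-1)}{d(2s-1)}}\quad(d\le2m),\qquad N_1=T^{1-\frac{2m-1}{2s-1}}\quad(d>2m).
\]
Our contributions are the following.
\begin{itemize}
\item We give an algorithm, PI-Mesh, with expected regret $O(\Psi(T,N))$ when $d<2m$. For $d\ge2m$, the same holds with $N$ divided by a power of $\log T$. When $N$ exceeds $N_0$ by a power of $T$, this is polynomially below what any method can guarantee without the PDE. Variable coefficients and fully nonlinear equations are allowed.
\item We prove the lower bound $\Omega(\Psi(T,N))$ for all strategies, including those that place PDE observations adaptively. For $d>2m$, we show that the logarithm cannot be avoided if the PDE points are fixed in advance (Theorem~\ref{thm:main}).
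\item For general kernels and linear operators, the setting of \cite{pinnbo}, we replace \eqref{eq:old} by $O(\sqrt{T\gamma_{T,N}\log T})$, where $\gamma_{T,N}\le\gamma_T$ is a conditional information gain. This is optimal up to a factor $\log T$ once $\gamma_{T,N}$ exceeds a constant multiple of $\log T$ (Theorem~\ref{thm:kernel}).
\end{itemize}

\section{Related Works}

The analyses of GP-UCB and GP-TS give regret $\widetilde O(\gamma_T\sqrt T)$ \cite{srinivas,chowdhury}, and \eqref{eq:old} descends from the second. Elimination methods attain $\widetilde O(\sqrt{T\gamma_T})$ \cite{valko,camilleri,li}. Scarlett, Bogunovic and Cevher \cite{scarlett} proved the Mat\'ern lower bound with bump functions, which we also use for the second term of \eqref{eq:rate}. Ma and Scarlett \cite{ma} recently proved a lower bound for general kernels. None of these works uses PDE data. Theorem~\ref{thm:kernel} adapts the arguments of \cite{camilleri,ma} to two sampling budgets. It rounds designs with the barrier method of Batson, Spielman and Srivastava \cite{bss}, of which \cite{chkifa} gives Hilbert space versions.

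For estimation, the work closest to Theorem~\ref{thm:main} is that of Doum\`eche \cite{doumeche}. It gives minimax $L^2$ regression rates under a bound on the residual of a linear, constant-coefficient elliptic or hyperbolic equation. A threshold beyond which the physics is useless, the passage from $d$ to $d-1$, and local approximation on a Whitney decomposition all appear there. Its design is i.i.d., its source term is known, and its upper bounds exclude variable coefficients and nonlinear equations. Leroux et al.\ \cite{leroux} prove upper bounds for noiseless active learning with separate value and differential budgets and a linear operator, and they observe saturation in the differential budget. Recovery without boundary data is studied in \cite{binev}, and estimation from noisy source terms in \cite{lu}. These papers do not treat regret.

Running a local polynomial bandit in each cell of a partition, under an optimistic choice of cell, is due to Liu, Wang and Singh \cite{liu}. Our version uses barycentric spanners \cite{awerbuch} and confidence widths in the spirit of MOSS \cite{audibert}. Our loss is a multiscale one, in the tradition of Nemirovski (see \cite{grasmair}), and our correction is an instance of Le Cam's one-step method \cite[Section 5.7]{vaart}. The main new steps are Lemmas~\ref{lem:key} and~\ref{lem:hard}.

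\section{Proposed Method}
\label{sec:method}

PI-Mesh partitions $\D$ into cells and builds a physics-informed model whose error is nearly a polynomial on each cell. It then learns these polynomials while optimizing. We replace $N$ by $\min\{N,T\}$ and set
\begin{gather*}
\kappa=\begin{cases}0,&d<2m,\\3,&d=2m,\\1,&d>2m,\end{cases}\qquad
\bar N=\frac N{\log^\kappa T},\qquad \eps=\frac{\Psi(T,\bar N)}T,\qquad h=\eps^{1/\nu},\qquad H=(T\eps^2)^{-1/d},\\
\theta=\frac12+\frac1{8\nu},\qquad \beta=\frac12+\frac1{4\nu},\qquad p=\lceil8\nu^2\rceil .
\end{gather*}
Thus $\eps$ is the target regret per round. We write $\mathcal P$ for the polynomials of degree less than $p$, and $F_\alpha$ for the derivative of $F$ in the argument that holds $\partial^\alpha f$.

\paragraph{The mesh.} A dyadic cube $Q\subseteq\D$ has center $x_Q$, side $\rho$ and distance $\ell$ from $\partial\D$. Starting from $\D$, we split cubes into their $2^d$ children until each satisfies
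\begin{equation}
\label{eq:mesh}
\text{(a) }\rho\le H,\qquad \text{(b) }\rho\le h\max\{1,\ell/h\}^{\theta},\qquad \text{(c) }\rho\le H^{1+1/(2d)}\text{ if }\ell<H^{1/2}.
\end{equation}
The final cubes are the \emph{cells}. A cell is \emph{inner} if $\ell\ge H^{1/2}$.

\paragraph{The model.} If $\bar N\le N_0$, we take $\hat f_Q=0$ on every cell. Otherwise we evaluate $f$ at $n=\lceil T\eps\rceil$ points and $g$ at two batches of $N'=\lfloor N/2\rfloor$ points, all independent and uniform on $\D$. Fix a compactly supported orthonormal wavelet basis of $L^2(\R^d)$ of class $C^{d}$, with the scaling functions placed at level $0$. The loss of a function $w$ on a batch $(x_i,y_i)_{i\le k}$ is
\begin{equation}
\label{eq:loss}
\sqrt{\frac k{\log T}}\ \max_\psi\Big|\frac1k\sum_{i=1}^ky_i\psi(x_i)-\int_\D w\psi\Big|,
\end{equation}
where $\psi$ ranges over the basis functions that meet $\D$ and whose level $j$ satisfies $2^{jd}\le k/\log T$. Let $\mathcal L(w)$ be the loss of $w$ on the function data plus the loss of $\N[w]$ on the first PDE batch. We choose $\hat f\in\F$ with $\mathcal L(\hat f)\le\inf_\F\mathcal L+1$, say the first such element of a fixed dense sequence.

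If $d\ge2m$ or $Q$ is not inner, we put $\hat f_Q=\hat f$. Otherwise we correct $\hat f$ with the second PDE batch $(z_i,y_i')$. Let $\Pi_0,\Pi_1,\dots$ be Littlewood--Paley projections with real, even symbols. Let $A_Q=\sum_{|\alpha|=m}F_\alpha(x_Q,J\hat f(x_Q))\partial^\alpha$, and let $K_j$ be the convolution kernel of the Fourier multiplier $A_Q^{-1}\Pi_j$ for $j\ge1$. With $\mathcal J=\{j:H^{-3/4}\le2^j\le N^{1/d}\}$, we put
\begin{equation}
\label{eq:correct}
\hat f_Q=\hat f+\sum_{j\in\mathcal J}\hat u_j,\qquad \hat u_j(x)=\frac1{N'}\sum_{i=1}^{N'}\big(y_i'-\N[\hat f](z_i)\big)K_j(x-z_i).
\end{equation}

\paragraph{The search.} Every finite set $S\subset Q$ contains points $a_1,\dots,a_k$, with $k\le\dim\mathcal P$, such that $P(x)=\sum_i\lambda_i(x)P(a_i)$ for all $P\in\mathcal P$ and $x\in S$, where $|\lambda_i(x)|\le1$. Indeed, take a basis of maximal volume among the monomial vectors of $S$ and apply Cramer's rule. We call these points a \emph{spanner}. From sample means $\bar y_i$ at the $a_i$, we estimate $f$ on $S$ by
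\begin{equation}
\label{eq:estimate}
\tilde f(x)=\hat f_Q(x)+\sum_i\lambda_i(x)\big(\bar y_i-\hat f_Q(a_i)\big).
\end{equation}
Algorithm~\ref{alg} works in phases, with $\sigma_j=2^{-j}/\eps$ and widths $W_j=\eps(1+\sigma_j^{3/2})$.

\begin{algorithm}[ht]
\caption{Physics-informed optimization on a graded mesh (PI-Mesh)}
\label{alg}
\begin{algorithmic}[1]
\State Build the cells by \eqref{eq:mesh} and the models $\hat f_Q$ by \eqref{eq:loss} and \eqref{eq:correct}.
\State For each cell, let $S_Q$ be a finite $\eps$-net of $Q$. Set its phase $j_Q=0$ and its index $I_Q=-\infty$.
\While{function evaluations remain}
\State Choose a cell $Q$ of smallest index, and put $j=j_Q$.
\State Evaluate $f$ $4^j$ times at each point of a spanner of $S_Q$, stopping if the budget ends.
\State Compute $\tilde f$ by \eqref{eq:estimate}. Set $I_Q=\min_{S_Q}\tilde f-W_j$ and $j_Q=j+1$.
\State If $\sigma_j>1$, keep in $S_Q$ the points with $\tilde f\le\min_{S_Q}\tilde f+2W_j$. Otherwise keep one minimizer of $\tilde f$.
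\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

We first give the definitions and assumptions, then the key lemmas, and finally the regret bounds. All proofs are in Appendix~\ref{app}. Constants $c,C>0$ depend only on the fixed data $d,\nu,F,B,R_1,R_2$, and never on $T$, $N$ or $f$. The horizon $T$ is assumed to exceed such a constant.

\begin{definition}
A \emph{strategy} makes $T$ function queries $y_t=f(x_t)+\xi_t$ and at most $N$ PDE queries $y_i'=\N[f](z_i)+\xi_i'$. It may randomize, and it may choose the order and locations of all queries adaptively. Its regret is $R_T=\sum_{t\le T}(f(x_t)-\min_\D f)$. The minimax regret $R^*(T,N)$ is the infimum over strategies of $\sup_{f\in\F}\E R_T$, for independent centered Gaussian noises of variances $R_1^2,R_2^2>0$.
\end{definition}

\begin{assumption}
\label{as:noise}
The noises are independent and centered. The $\xi_t$ are $R_1$-sub-Gaussian and the $\xi_i'$ are $R_2$-sub-Gaussian.
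\end{assumption}

\begin{assumption}
\label{as:elliptic}
The function $F$ is $C^\infty$, the order $m\ge2$ is even, and $\sum_{|\alpha|=m}F_\alpha(x,J)\zeta^\alpha>0$ for all $x\in\R^d$, all $J$ and all $\zeta\ne0$. Moreover, either $F$ is affine in $J$ and $\nu>m$ (the \emph{linear case}), or $\nu\ge2m+d$ (the \emph{nonlinear case}).
\end{assumption}

\begin{assumption}
\label{as:ucp}
Let $L_0=\sum_\alpha F_\alpha(x,0)\partial^\alpha$. The equation $L_0^*w=0$ on $\R^d$ has no nonzero distributional solution supported in $\D$.
\end{assumption}

The condition $\nu>m$ is what makes point values of $\N[f]$ well defined. Assumption~\ref{as:ucp} is used only for the lower bounds. It always holds for $m=2$, by elliptic regularity and unique continuation \cite{aronszajn}. It also holds for every $m$ if $L_0$ has real-analytic coefficients, for example if $F$ does not depend on $x$, since $w$ is then analytic.

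\begin{definition}
For $t\in\R$, the H\"older--Zygmund space $\Z^t$ has norm $\|w\|_t=\sup_j2^{jt}\|\Pi_jw\|_{L^\infty}$. For a cube $Q$, let $\Err(w,Q)=\min_{P\in\mathcal P}\|w-P\|_{L^\infty(Q)}$.
\end{definition}

Exploring one cell will cost regret $O(1/\eps)$. The first lemma shows that the total cost is affordable.

\begin{lemma}
\label{lem:mesh}
There are at most $CT\eps^2$ cells.
\end{lemma}

The next three lemmas are stated under Assumptions~\ref{as:noise} and~\ref{as:elliptic}. The fit is accurate at a nearly parametric rate, provided that its error is measured in a weak norm.

\begin{lemma}
\label{lem:fit}
Let $\bar N>N_0$, $\eta_f=\sqrt{\log T/n}$ and $\eta_g=\sqrt{\log T/N}$. There is an event $\mathcal G$ of probability at least $1-1/T$, determined by the data that enter $\mathcal L$, on which
\[
\|(f-\hat f)\one_\D\|_{-d/2}\le C\eta_f,\qquad \|(\N[f]-\N[\hat f])\one_\D\|_{-d/2}\le C\eta_g .
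\]
\end{lemma}

When $\bar N\le N_0$, let $\mathcal G$ be the sure event. The central lemma turns these weak bounds into uniform approximation on each cell.

\begin{lemma}
\label{lem:key}
Every cell satisfies $\E[\Err(f-\hat f_Q,Q)^4\mid\mathcal G]\le C\eps^4$.
\end{lemma}

\paragraph{Proof sketch for Lemma~\ref{lem:key}}
The error $f-\hat f$ solves a linear elliptic equation whose coefficients depend on $f$ and $\hat f$. Near a cell, we split it into a particular solution, which is small because of the PDE data, and a homogeneous solution $v$. In the linear case $v$ is smooth away from $\partial\D$, so large cells suffice. In the nonlinear case the coefficients are rough, and $v$ need not be smoother than $f$. However, the rough part of $v$ is proportional to the local size of $v$. The $n$ initial evaluations make that size at most about $\eps^\beta$ in the interior, and $\beta>1/2\ge1/d$ is enough to save a full dimension.

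\begin{lemma}
\label{lem:search}
Conditionally on $\mathcal G$, the loop of Algorithm~\ref{alg} has expected regret at most $CT\eps$.
\end{lemma}

For the converse, we need exact solutions of the nonlinear equation that hide a deep minimum from a given sampling distribution.

\begin{lemma}
\label{lem:hard}
Under Assumptions~\ref{as:elliptic} and~\ref{as:ucp}, for every probability measure $\mu$ on $\D$ there is $f\in\F$ with
\[
\N[f]=\N[0]\ \text{ on }\D,\qquad T\int f^2\,d\mu\le R_1^2,\qquad \min_\D f\le-cT^{-\nu/(2\nu+d-1)}.
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:elliptic} hold, and let $N\ge0$.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:noise}, PI-Mesh satisfies $\sup_{f\in\F}\E R_T\le C\,\Psi(T,N/\log^\kappa T)$.
\item[(ii)] Under Assumption~\ref{as:ucp}, $R^*(T,N)\ge c\,\Psi(T,N)$.
\item[(iii)] Under Assumption~\ref{as:ucp}, let $d>2m$ and $N\ge N_0T^a$ for a fixed $a>0$. With Gaussian noise and $T\ge C_a$, every strategy that chooses its PDE points before seeing any data has $\sup_{f\in\F}\E R_T\ge c_a\Psi(T,N/\log T)$.
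\end{enumerate}
In particular, under Assumptions~\ref{as:elliptic} and~\ref{as:ucp},
\[
R^*(T,N)=\Theta\big(\Psi(T,N)\big)\ \text{ if }d<2m,\qquad R^*(T,N)=\Theta\big(T^{\frac{\nu+d-1}{2\nu+d-1}}\big)\ \text{ if }N\ge N_1\log^\kappa T .
\]
\end{theorem}

We now turn to the general model of \cite{pinnbo}, where the operator is linear but need not be elliptic. Let $\phi,\omega$ be continuous maps from $\D$ into the unit ball of a separable Hilbert space $\mathcal H$, with $\phi$ H\"older continuous. Let $\F$ be the ball of radius $B$ in $\mathcal H$, with $f(x)=\langle f,\phi(x)\rangle$ and $\N[f](z)=\langle f,\omega(z)\rangle$. In \cite{pinnbo}, $\phi$ and $\omega$ are neural tangent features. For $Z\in\D^N$, put $V_Z=I+\sum_i\omega(z_i)\otimes\omega(z_i)$ and
\[
\gamma_T(Z)=\max_{x_1,\dots,x_T}\frac12\log\frac{\det\big(V_Z+\sum_t\phi(x_t)\otimes\phi(x_t)\big)}{\det V_Z},\qquad \gamma_{T,N}=\min_Z\gamma_T(Z).
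\]
In the notation of \eqref{eq:old} with unit regularization, $\gamma_T(Z)$ is the maximum of $I(f;\mathbf Y_T)-I(f;\mathbf Y_T;\mathbf U_r)$. It is at most $\gamma_T$ because $V_Z\succeq I$.

\begin{theorem}
\label{thm:kernel}
In this model, for every $Z\in\D^N$ and $\delta\in(0,1)$, there is a strategy whose PDE queries are all made at points of $Z$ and which, under Assumption~\ref{as:noise}, satisfies with probability at least $1-\delta$
\[
R_T\le3B+C\sqrt{T\,\gamma_T(Z)\log(T/\delta)} .
\]
Conversely, $R^*(T,N)\ge c\sqrt{T\gamma_{T,N}/\log T}$ whenever $\gamma_{T,N}\ge64(1+\log(1+T))$. The constants depend only on $d,B,R_1,R_2$ and the H\"older parameters of $\phi$.
\end{theorem}

\begin{remark}
\label{rem:compare}
The theorem of \cite{pinnbo} uses $N_r=c_r(1+\rho_{\min}(\mathbf K_{uu})/\lambda_1)/L^2$ PDE points, where $L$ bounds $\|\omega\|$. The smallest eigenvalue of the Gram matrix $\mathbf K_{uu}$ is at most a diagonal entry, so $N_r=O(1)$ for regularizers $\lambda_1,\lambda_2$ of constant order. Both terms subtracted in \eqref{eq:old} are at most $\frac12\log\det(I+\mathbf K_{rr}/\lambda_2)\le N_rL^2/(2\lambda_2)=O(1)$. Theorem~\ref{thm:kernel} therefore gains a factor of order at least $\sqrt{\gamma_T}$, and it allows every $N$. Our upper bounds are for new strategies. We make no claim about the regret of PINN-BO itself.
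\end{remark}

\section{Worked Examples}

We report no experiments. Instead we evaluate Theorem~\ref{thm:main} for two steady-state temperature problems whose heat source is measured with noise. In the second, the conductivity is a smooth function $k>0$ of the temperature. The row $\gamma_T\sqrt T$ shows the order of \eqref{eq:old} when $\gamma_T\asymp T^{d/(2\nu+d)}$ \cite{janz}. The last three rows are exact up to constants.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
& $\Delta f=g$ & $\operatorname{div}(k(f)\nabla f)=g$\\
& $d=2$, $\nu=5/2$ & $d=3$, $\nu=7$\\
\hline
$N_0,\ N_1$ & $T^{3/7},\ T^{2/3}$ & $T^{13/17},\ T^{5/6}$\\
$\gamma_T\sqrt T$ & $T^{11/14}$ & $T^{23/34}$\\
$R^*$ for $N\le N_0$ & $T^{9/14}$ & $T^{10/17}$\\
$R^*$ for $N_0\le N\le N_1$ & $T^{3/4}N^{-1/4}$ & $T^{7/8}N^{-3/8}$\\
$R^*$ for $N\ge N_1$ & $T^{7/12}$ & $T^{9/16}$\\
\hline
\end{tabular}
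\end{center}

The second column also applies to the stationary Allen--Cahn equation, the prescribed mean curvature equation, and the fully nonlinear equation $\tr\arctan(\nabla^2f)=g$.

\section{Conclusion}

An elliptic PDE, linear or not, is worth exactly one dimension in black-box optimization. The gain begins at $N_0$ PDE observations and is complete near $N_1=o(T)$. A logarithmic gap remains in the intermediate range when $d=2m$, and for adaptive PDE queries when $d>2m$. We have not shown that $\nu\ge2m+d$ is necessary in the nonlinear case, nor found explicit rates for non-elliptic equations. The guarantees are statistical: the constants are not optimized, and fitting $\hat f$ can be a nonconvex problem.

\appendix
\section{Proofs of Theoretical Results}
\label{app}

\subsection{Notation and Standard Facts}

Put $b=m-d/2$. By \eqref{eq:rate}, $T^{-\nu/(2s-1)}\le\eps\le2T^{-\nu/(2s)}$. Hence
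\begin{equation}
\label{eq:P1}
\eps,h,H\le T^{-c},\qquad h^{1-d}\le T\eps^2=H^{-d}\le4T^{d/(2s)}.
\end{equation}
If $\bar N>N_0$, the second term of \eqref{eq:rate} also gives
\begin{equation}
\label{eq:P2}
\bar N^{-1/2}H^b\le\eps\quad(b\ge0),\qquad \bar N^{-\nu/(2s-2m)}\le\eps\quad(b<0).
\end{equation}
For the first inequality, note that $T\eps\ge\sqrt T(T/\bar N)^{d/(4m)}$ means $H^m\le\sqrt{\bar N/T}$.

We write $\Ball(x,r)$ for an open ball and $\Ball_r=\Ball(0,r)$. Fix $\chi\in C_c^\infty(\Ball_1)$ equal to $1$ on $\Ball_{1/2}$. Function spaces on $\D$ consist of restrictions to its interior, with the quotient norm. For $\tau>1$, let $\mathcal O(\tau,M)$ be the set of operators $L=\sum_{|\alpha|\le m}a_\alpha\partial^\alpha$ on $\R^d$ with $\|a_\alpha\|_\tau\le M$ and $\sum_{|\alpha|=m}a_\alpha(x)\zeta^\alpha\ge|\zeta|^m/M$. We use the following facts. For (F1)--(F3), see \cite[Chapter 2]{bcd} and \cite[Chapter 13]{taylor}.

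\begin{enumerate}
\item[(F1)] $H^s\subset\Z^\nu$, $L^\infty\subset\Z^0$, and $\|\nabla^k\Pi_jw\|_{L^\infty}\le C2^{j(k-t)}\|w\|_t$. For $\delta\le1$, put $w^\delta=\sum_{2^j\le1/\delta}\Pi_jw$. Summing over $j$ gives
\[
\|\nabla^k(w-w^\delta)\|_{L^\infty}\le C\delta^{t-k}\|w\|_t\ \ (k<t),\qquad \|\nabla^kw^\delta\|_{L^\infty}\le C\delta^{t-k}\|w\|_t\ \ (k>t).
\]
By Taylor's theorem, $\Err(w,Q)\le C\rho^t\|w\|_t$ for $0<t<p$ and a cube of side $\rho\le1$.

\item[(F2)] $\|aw\|_t\le C\|a\|_\tau\|w\|_t$ for $-\tau<t\le\tau$. The spaces $\Z^t$ for $t>0$ and $H^t(\D)$ for $t>d/2$ are algebras, and composition with a smooth function maps their bounded sets to bounded sets.

\item[(F3)] $\|w(x_0+\lambda\,\cdot)\|_t\le C\lambda^{\min\{t,0\}}\|w\|_t$ for $t\ne0$ and $0<\lambda\le1$. Consequently, for $t<0$,
\[
\big|\langle w,\lambda^{-d}\varphi((\cdot-x_0)/\lambda)\rangle\big|\le C_\varphi\lambda^t\|w\|_t,
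\]
where $C_\varphi$ is a Schwartz seminorm of $\varphi$. Applying the dilation bound to $\nabla a$ also gives $\|\chi\cdot(a(x_0+\lambda\,\cdot)-a(x_0))\|_\tau\le C\lambda\|a\|_\tau$ for $\tau>1$.

\item[(F4)] A single linear extension operator $\Ext$ is bounded from $\Z^t(\D)$ to $\Z^t$ and from $H^t(\D)$ to $H^t$ for all $t\in\R$ \cite{rychkov}. The norm $\|w\|_{-d/2}$ is equivalent to $\sup_\psi|\langle w,\psi\rangle|$, taken over our wavelet basis \cite{meyer}.

\item[(F5)] (Interior Schauder estimates \cite{dn}.) Let $L\in\mathcal O(\tau,M)$, $v\in\Z^\nu$ and $r\le1$. If $Lv=0$ in $\Ball(x,r)$, then $r^k\|\nabla^kv\|_{L^\infty(\Ball(x,r/2))}\le C\|v\|_{L^\infty(\Ball(x,r))}$ for $k\le m$. If the coefficients are bounded in every $C^k$, and a bounded function $w$ has $Lw$ smooth in $\Ball_r$, then
\[
\|w\|_{C^p(\Ball_{r/2})}\le C_r\big(\|w\|_{L^\infty(\Ball_r)}+\|Lw\|_{C^p(\Ball_r)}\big).
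\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:mesh}}

Every cell is a child of a dyadic cube that violates \eqref{eq:mesh}, so we count those cubes. At most $CH^{-d}$ violate (a).

A cube of side $\rho$ that violates (b) has $\rho>h$ and lies within distance $2h(\rho/h)^{1/\theta}$ of $\partial\D$. There are at most $Ch^{1-d}(\rho/h)^{1/\theta-d}$ such cubes. Since $1/\theta<2\le d$, the sum over dyadic $\rho>h$ is at most $Ch^{1-d}$.

A cube that satisfies (a) and violates (c) lies within $2H^{1/2}$ of $\partial\D$ and has volume greater than $H^{d+1/2}$. Summed over dyadic sides, there are at most $CH^{-d}$ of these. Now apply \eqref{eq:P1}. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

The functions $w$ and $\N[w]$ are uniformly bounded for $w\in\F$. Consider either batch, of size $k\le T$, and a basis function $\psi$ that enters \eqref{eq:loss}. Then $\|\psi\|_{L^\infty}\le C\sqrt{k/\log T}$. Since $\int\psi^2=1$, we also have $\E|y_i\psi(x_i)|^q\le q!\,C^q\|\psi\|_{L^\infty}^{q-2}$ for integers $q\ge2$. By Bernstein's inequality, the empirical coefficient is within $C\sqrt{\log T/k}$ of its mean, except with probability $2T^{-3}$. There are at most $CT$ such $\psi$. Thus $\mathcal G=\{\mathcal L(f)\le C\}$ has probability at least $1-1/T$.

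On $\mathcal G$ we have $\mathcal L(\hat f)\le C+1$. Let $w$ be $f-\hat f$ or $\N[f]-\N[\hat f]$, according to the batch. The triangle inequality gives $|\int_\D w\psi|\le C\sqrt{\log T/k}$ for each $\psi$ in \eqref{eq:loss}. At any higher level $j$,
\[
\Big|\int_\D w\psi\Big|\le C\|\psi\|_{L^1}\le C2^{-jd/2}\le C\sqrt{\log T/k}.
\]
The lemma follows from (F4). \qed

\subsection{Proof of Lemma~\ref{lem:key}}

We need two auxiliary lemmas on linear equations with rough coefficients.

\begin{sublemma}
\label{lem:inverse}
Fix $\tau>1$, $M$ and finitely many exponents $t\in(-\tau,\tau]$. There are $r_0\in(0,1]$ and $C$ with the following property. For every $L\in\mathcal O(\tau,M)$ and $x_0\in\R^d$, there is a linear map $G$ such that $LGw=w$ in $\Ball(x_0,r_0)$ and $\|Gw\|_{t+m}\le C\|w\|_t$ for each of these $t$.
\end{sublemma}

\begin{proof}
Let $A$ be a homogeneous elliptic operator of order $m$ with constant coefficients, and let $\Gamma$ be a real fundamental solution. By elliptic regularity, $\Gamma$ differs by a smooth function from the kernel of the multiplier $(1-\chi(\zeta))/A(i\zeta)$. Hence $G_Aw=\chi\cdot(\Gamma*(\chi w))$ is bounded from $\Z^t$ to $\Z^{t+m}$, and $AG_Aw=w$ in $\Ball_{1/2}$.

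In the variable $y=(x-x_0)/\lambda$, write $\lambda^mL=A+\sum_\alpha c_\alpha\partial^\alpha$, and put $U=\sum_\alpha\chi c_\alpha\partial^\alpha$. Let $A'$ be the principal part of $L$ frozen at $x_0$. By (F3), $\|\chi c_\alpha\|_\tau\le C(\lambda+|A'-A|)$. By (F2), $UG_A$ has norm at most $1/2$ on each of the given spaces once $\lambda+|A'-A|$ is below a threshold that depends on $A$. The possible $A'$ form a compact set, so finitely many $A$ and a single $\lambda$ serve for all $L$ and $x_0$.

The Neumann series defines $G'=G_A(I+UG_A)^{-1}$ on all these spaces at once, and $(A+U)G'w=w$ in $\Ball_{1/2}$. Undoing the fixed dilation proves the claim with $r_0=\lambda/2$.
\end{proof}

\begin{sublemma}
\label{lem:homog}
Let $L\in\mathcal O(\tau,M)$ with $\tau\ge\nu-m$. Let $\|v\|_\nu\le M$, and suppose that $Lv=0$ in $\Ball(x_0,\delta)$, where $\delta\le1$.
\begin{enumerate}
\item[(a)] $\|v\|_{C^m(\Ball(x_0,\delta/4))}\le C\delta^{-m-d/2}\|v\|_{-d/2}$.
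\item[(b)] There is $c_0>0$ such that, if $\delta\le c_0$ and $Q$ is a cube with center $x_0$ and side $\rho\le c_0\delta$, then
\[
\Err(v,Q)\le C\delta^\nu(\rho/\delta)^p+C\delta^{\tau+m}\|v\|_{C^m(\Ball(x_0,\delta))}.
\]
\end{enumerate}
\end{sublemma}

\begin{proof}
(a) For $x$ in the ball, put $r(x)=\delta-|x-x_0|$, and let $Y=\sup_xr(x)^{d/2}|v(x)|<\infty$. Compare $v(x)$ with a smooth average of $v$ over $\Ball(x,\lambda r)$, where $r=r(x)$ and $\lambda\le1/4$. By (F3), and by (F5) on $\Ball(x,r/2)$,
\[
|v(x)|\le C(\lambda r)^{-d/2}\|v\|_{-d/2}+\lambda r\|\nabla v\|_{L^\infty(\Ball(x,r/4))}
\le Cr^{-d/2}\big(\lambda^{-d/2}\|v\|_{-d/2}+\lambda Y\big).
\]
A small constant $\lambda$ gives $Y\le C\|v\|_{-d/2}$. Now apply (F5) on $\Ball(x_0,\delta/2)$.

(b) Let $L^\delta=\sum_\alpha a_\alpha^\delta\partial^\alpha$ and $w=v-v^\delta$, so that $|w|\le C\delta^\nu$. In $\Ball(x_0,\delta)$,
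\[
L^\delta w=e_1-e_2,\qquad e_1=(L^\delta-L)v,\qquad e_2=L^\delta v^\delta .
\]
By (F1), $|e_1|\le C\delta^\tau\|v\|_{C^m(\Ball(x_0,\delta))}$ in this ball. There we also have $e_2=(L^\delta-L)v^\delta-Lw$, so $|e_2|\le C\delta^{\nu-m}$. Globally, $e_2$ is bounded in $\Z^{\nu-m}$ by (F2), and its frequencies are at most $C/\delta$. Hence $|\nabla^pe_2|\le C\delta^{\nu-m-p}$.

Pass to the variable $y=(x-x_0)/\delta$, keeping the names of the functions. The two bounds on $e_2$ give $\|\delta^me_2\|_{C^p(\Ball_1)}\le C\delta^\nu$. The operator $\widetilde L=\delta^mL^\delta$ has bounded, band-limited coefficients in this variable, so they are bounded in every $C^k$. It is uniformly elliptic for small $\delta$, since $|a_\alpha-a_\alpha^\delta|\le C\delta^\tau$.

Apply Lemma~\ref{lem:inverse} to $\widetilde L$ and $\delta^me_1\one_{\Ball_1}$ with $t=0$. We obtain a constant $r_1$ and a function $w_1$ with $\widetilde Lw_1=\delta^me_1$ in $\Ball_{r_1}$ and
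\[
\|w_1\|_{L^\infty}\le C\delta^{\tau+m}\|v\|_{C^m(\Ball(x_0,\delta))}\le C\delta^\nu,
\]
where the norm of $v$ is taken in the original variable. The function $w_2=w-w_1$ is bounded by $C\delta^\nu$ and solves $\widetilde Lw_2=-\delta^me_2$ in $\Ball_{r_1}$. By (F5), $|\nabla_y^pw_2|\le C\delta^\nu$ in $\Ball_{r_1/2}$. By (F1), $|\nabla_y^pv^\delta|\le C\delta^\nu$ as well. For small $c_0$, the image of $Q$ lies in $\Ball_{r_1/2}$ and has side $\rho/\delta$. Since $v=(v^\delta+w_2)+w_1$, Taylor's theorem for $v^\delta+w_2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $\bar N\le N_0$, then $\eps\ge T^{-\nu/(2s)}$, so $H\le h$, and (F1) gives $\Err(f,Q)\le Ch^\nu=C\eps$. Assume from now on that $\bar N>N_0$. Condition on data in $\mathcal G$, so that only the second PDE batch is random.

\paragraph{Step 1: linearization.}
Put $u=\Ext(f-\hat f)$ and $r=\N[f]-\N[\hat f]$. Then $Lu=r$ on $\D$, where $L$ has coefficients
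\[
a_\alpha(x)=\int_0^1F_\alpha\big(x,J(\Ext\hat f+tu)(x)\big)\,dt .
\]
Outside a neighborhood of $\D$, we blend $L$ with $\Delta^{m/2}$ by a fixed cutoff. All the arguments of $F_\alpha$ then stay in a compact set. By Assumption~\ref{as:elliptic} and (F2), $L\in\mathcal O(\tau,C)$, where we take $\tau=\nu-m$ in the nonlinear case and $\tau=3\nu+d$ in the linear case. In both cases $\tau>d/2\ge1$.

By Lemma~\ref{lem:fit}, (F2) and (F4),
\[
\|u\|_{-d/2}\le C\eta_f,\qquad \|u\|_\nu\le C,\qquad \|\Ext r\|_{-d/2}\le C\eta_g,\qquad \|\Ext r\|_{\nu-m}\le C .
\]
Apply Lemma~\ref{lem:inverse} at $x_Q$ with $t\in\{-d/2,\nu-m\}$. Put $u_Q=G\Ext r$ and $v=u-u_Q$. Then
\begin{equation}
\label{eq:split}
\|u_Q\|_b\le C\eta_g,\qquad \|u_Q\|_\nu+\|v\|_\nu\le C,\qquad \|v\|_{-d/2}\le C(\eta_f+\eta_g).
\end{equation}
Moreover, $Lu_Q=r$ and $Lv=0$ on $\D\cap\Ball(x_Q,r_0)$.

\paragraph{Step 2: the homogeneous part satisfies $\Err(v,Q)\le C\eps$.}
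Let $C_1$ be a large constant. If $\ell\le C_1h$, then $\rho\le C_1h$ by \eqref{eq:mesh}, and (F1) suffices. Otherwise put $\delta=h(\ell/h)^\beta$. Then
\[
\rho/\delta\le(h/\ell)^{\beta-\theta}\le c_0,\qquad \delta/\ell=(h/\ell)^{1-\beta}\le r_0/4,\qquad \delta\le h^{1-\beta}\le c_0 .
\]
Since $Lv=0$ in $\Ball(x_Q,r_0\ell)$, Lemma~\ref{lem:homog}(b) applies. Its first term is at most $C\eps(\ell/h)^{\beta\nu-p(\beta-\theta)}\le C\eps$, because $p(\beta-\theta)\ge\nu$.

In the linear case, its second term is at most $Ch^{3\nu(1-\beta)}\le C\eps$, because $\beta\le5/8$.

In the nonlinear case, \eqref{eq:P1} gives $n\ge\eps^{-1-1/\nu}$ and $N\ge N_0\ge\eps^{-2(1-m/s)}$. The condition $\nu\ge2m+d$ gives $1-m/s\ge\frac12+\frac d{2\nu}$. Hence
\[
\eta_f+\eta_g\le2\eps^{1/2+1/(2\nu)}\sqrt{\log T}\le C\eps^\beta=Ch^{\beta\nu}.
\]
By Lemma~\ref{lem:homog}(a) on $\Ball(x_Q,r_0\ell)$ and \eqref{eq:split}, the second term is at most
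\[
C\delta^\nu\ell^{-m-d/2}h^{\beta\nu}=C\eps\,\ell^{\beta\nu-m-d/2}\le C\eps,
\]
since $\beta\nu\ge m+d/2$.

\paragraph{Step 3: the particular solution on cells without correction.}
If $b\le0$, then \eqref{eq:split} gives
\[
\|u_Q\|_{L^\infty}\le C\sum_{j\ge0}\min\{\eta_g2^{-jb},2^{-j\nu}\}\le
\begin{cases}C\eta_g^{\nu/(s-m)},&b<0,\\ C\eta_g\log T,&b=0.\end{cases}
\]
Both bounds are at most $C\eps$, by \eqref{eq:P2} and the choice of $\kappa$. If $b>0$ and $Q$ is not inner, then (F1), \eqref{eq:mesh} and \eqref{eq:P2} give
\[
\Err(u_Q,Q)\le C\eta_gH^{b+b/(2d)}\le CN^{-1/2}H^b\le C\eps .
\]
Together with Step 2, this settles every cell with $\hat f_Q=\hat f$.

\paragraph{Step 4: inner cells when $b>0$.}
Here $b\ge1/2$, and the purpose of the correction is to remove the factor $\sqrt{\log T}$ in $\eta_g$. We have $\Pi_ju_Q=K_j*A_Qu_Q$ and $\E\hat u_j=K_j*(r\one_\D)$. With $\Theta=A_Qu_Q-r\one_\D$, it follows that on $Q$
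\begin{equation}
\label{eq:three}
f-\hat f_Q-v=\sum_{j\notin\mathcal J}\Pi_ju_Q+\sum_{j\in\mathcal J}K_j*\Theta-\sum_{j\in\mathcal J}(\hat u_j-\E\hat u_j).
\end{equation}
Note that $K_j=2^{j(d-m)}K(2^j\,\cdot)$, where $K$ lies in a fixed bounded subset of the Schwartz space. If $\|\nabla^kw\|_{L^\infty(Q)}\le Y2^{j(k-b)}$ for $k\in\{0,p\}$, then Taylor's theorem and $\rho\le H$ give
\begin{equation}
\label{eq:block}
\Err(w,Q)\le CYH^b\min\{(2^jH)^{-b},(2^jH)^{p-b}\}.
\end{equation}
We apply this to each of the three sums in \eqref{eq:three}.

\emph{First sum.} By \eqref{eq:split}, we may take $Y=C\eta_g$. For $j\notin\mathcal J$, either $2^jH<H^{1/4}$ or $2^jH>N^{1/d}H$. By \eqref{eq:P1} and $N>N_0$, we have $NH^d\ge\frac14T^{(\nu-m)/s}$. So this sum contributes at most $CT^{-c}\eta_gH^b$.

\emph{Second sum.} Let $\lambda=H^{1/2}$ and write $w^\natural(y)=w(x_Q+\lambda y)$. By (F3), $\|\Theta^\natural\|_{-d/2}\le C\lambda^{-d/2}\eta_g$. Since $Q$ is inner, $\Ball(x_Q,\lambda)\subset\D\cap\Ball(x_Q,r_0)$. On this ball,
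\[
\Theta=(A_Q-L)u_Q=\sum_\alpha c_\alpha\partial^\alpha u_Q,\qquad \|c_\alpha\|_\tau\le C.
\]
For $|\alpha|=m$, the two bounds on $u$ in Step 1 and (F1) give $|c_\alpha(x_Q)|\le C\|u\|_{C^m}\le C\eta_f^{(\nu-m)/s}\le CT^{-c}$. Hence $\|\chi c_\alpha^\natural\|_\tau\le CT^{-c}$ by (F3). For $|\alpha|<m$, (F3) with $t=(1-d)/2$ gives $\|(\partial^\alpha u_Q)^\natural\|_{-d/2}\le C\lambda^{1/2}\lambda^{-d/2}\eta_g$. By (F2),
\[
\|\chi\Theta^\natural\|_{-d/2}\le CT^{-c}\lambda^{-d/2}\eta_g .
\]
Let $x=x_Q+\lambda y\in Q$, so that $|y|\le1/4$. For $j\in\mathcal J$, put $\lambda'=2^{-j}/\lambda\le H^{1/4}$. Then
\[
\nabla^k(K_j*\Theta)(x)=2^{j(k-m)}\big\langle\Theta^\natural,\ (\lambda')^{-d}(\nabla^kK)((y-\cdot)/\lambda')\big\rangle .
\]
Insert $1=\chi+(1-\chi)$ and use (F3). The part with $\chi$ is at most $CT^{-c}\eta_g2^{j(k-b)}$. In the other part, the test function is $z\mapsto(1-\chi(y-\lambda'z))\nabla^kK(z)$. It vanishes for $|z|<1/(4\lambda')$, so its Schwartz seminorms are $O(\lambda')$, and the same bound holds. Thus we may take $Y=CT^{-c}\eta_g$, and this sum also contributes at most $CT^{-c}\eta_gH^b$.

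\emph{Third sum.} Put $w_j=\hat u_j-\E\hat u_j$ and $q=4d$. For every $x$ and $k\le p+1$, Rosenthal's inequality and $2^{jd}\le N$ give
\[
\E|\nabla^kw_j(x)|^q\le CN^{-q/2}\|\nabla^kK_j\|_{L^2}^q+CN^{1-q}\|\nabla^kK_j\|_{L^q}^q\le C\big(N^{-1/2}2^{j(k-b)}\big)^q .
\]
Cover $Q$ by $C(1+2^jH)^d$ cubes of side $2^{-j}$. On each, use the rescaled embedding $W^{1,q}\subset L^\infty$, and sum the $q$-th powers. This shows that \eqref{eq:block} applies to $w_j$ with a random $Y_j$ satisfying
\[
(\E Y_j^q)^{1/q}\le CN^{-1/2}(1+2^jH)^{1/4}.
\]
Since $b>1/4$, Minkowski's inequality bounds the $L^4$ norm of the total contribution by $CN^{-1/2}H^b$.

Finally, $T^{-c}\eta_g\le CN^{-1/2}$, and $N^{-1/2}H^b\le\eps$ by \eqref{eq:P2}. Adding the bound of Step 2 proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:search}}

All expectations are conditional on $\mathcal G$. Let $X_{Q,j}$ be the maximum of $|\tilde f-f|$ over the set $S_Q$ with which phase $j$ of cell $Q$ starts. Put $X_{Q,j}=0$ if that phase is not completed. If $\bar\xi_i$ are the averaged noises of the phase, then \eqref{eq:estimate} gives
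\[
X_{Q,j}\le\sum_i|\bar\xi_i|+(1+\dim\mathcal P)\,\Err(f-\hat f_Q,Q).
\]
When $\sigma_j\le1/2$, the set $S_Q$ is a single point and the last term can be omitted. Otherwise $\eps\le2^{1-j}$. In both cases Lemma~\ref{lem:key} gives $\E X_{Q,j}^4\le C2^{-4j}$. Since $(X-W)_+\le X^4/W^3$, the excess $e_{Q,j}=(X_{Q,j}-W_j)_+$ satisfies
\begin{equation}
\label{eq:excess}
\E e_{Q,j}\le C\eps\min\{\sigma_j^4,\sigma_j^{-1/2}\}.
\end{equation}

Fix a cell $Q^*$ that contains a minimizer of $f$. Since $f$ is Lipschitz, initially $\min_{S_{Q^*}}f\le\min_\D f+C\eps$. Suppose that a phase with $\sigma_j>1$ discards the best point $x$ of $S_{Q^*}$. The minimizer $x'$ of $\tilde f$ is kept and has $\tilde f(x')<\tilde f(x)-2W_j$, so $f(x')\le f(x)+2e_{Q^*,j}$. The first phase with $\sigma_j\le1$ raises $\min_{S_{Q^*}}f$ by at most $4\eps+2e_{Q^*,j}$, and later phases do not change it. The index after phase $j$ exceeds the best value of $f$ in that phase by at most $e_{Q^*,j}$. Therefore, at all times,
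\[
I_{Q^*}\le\min_\D f+C\eps+Y,\qquad Y=3\sum_je_{Q^*,j},
\]
and $\E Y\le C\eps$ by \eqref{eq:excess}.

Phase $j+1$ of a cell $Q$ starts only if $I_Q\le I_{Q^*}$. Every point $x$ that survived phase $j$ then satisfies
\[
f(x)\le I_Q+4W_j+e_{Q,j}\le\min_\D f+C\eps+Y+4\eps\sigma_j^{3/2}\one\{\sigma_j>1\}+e_{Q,j}.
\]
The terms $C\eps+Y$ cost at most $CT\eps$ in expectation over all rounds. Phase $j+1$ has at most $C4^j=C\eps^{-2}\sigma_j^{-2}$ rounds, and phase $0$ costs at most $C$. By \eqref{eq:excess}, the remaining expected cost of one cell is at most
\[
C+\frac C\eps\sum_j\min\{\sigma_j^2,\sigma_j^{-1/2}\}\le\frac C\eps .
\]
Lemma~\ref{lem:mesh} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}

In this subsection $h=T^{-1/(2\nu+d-1)}$.

\paragraph{Step 1: a right inverse of $L_0$.}
Blend $L_0$ with $\Delta^{m/2}$ outside a neighborhood of $\D$, which does not affect Assumption~\ref{as:ucp}. Let $a(x,\zeta)$ be its principal symbol. By \cite[Section 18.1]{hormander}, there is a pseudodifferential operator $P$ of order $-m$ with $L_0P=I-S$, where $S$ has order $-\infty$. Its symbol satisfies $\mathsf p(x,\zeta)=1/a(x,\zeta)+O(|\zeta|^{-m-1})$ for $|\zeta|\ge1$, uniformly in $x$. Taking real parts, we may assume that $P$ and $S$ are real. An operator of order $k$ maps $H^t$ to $H^{t-k}$ and $\Z^t$ to $\Z^{t-k}$ for all real $t$ \cite[Chapter 13]{taylor}.

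On $H^{s-m}(\D)$ we have $L_0P\Ext=I-S\Ext$, and $S\Ext$ is compact. So the range of $L_0:H^s(\D)\to H^{s-m}(\D)$ contains a closed subspace of finite codimension, and is closed. A functional that annihilates this range is a distribution $w$ supported in $\D$ with $L_0^*w=0$. By Assumption~\ref{as:ucp}, $L_0$ is onto, and so it has a bounded right inverse $G_1$. Then
\[
G=P\Ext+G_1S\Ext
\]
is a right inverse that is bounded from $H^t(\D)$ to $H^{t+m}(\D)$ for every $0\le t\le s-m$.

\paragraph{Step 2: solutions of $L_0v=0$ that peak at the boundary.}
Let $z_0$ be the center of the face $\{x_d=0\}$. The function $(i\zeta_1)^{m+1}/a(z_0,\zeta)$ is purely imaginary, odd, homogeneous of degree one and smooth away from $0$. Its Fourier transform is therefore real, odd and smooth away from $0$. If this transform vanished on $\{y_d<0\}$, it would be supported at $0$. The function would then be a polynomial, and $a(z_0,\cdot)$ would divide $\zeta_1^{m+1}$. This contradicts ellipticity, because $d\ge2$. Hence there is a real $\varphi_0\in C_c^\infty(\{y_d<0\})$ such that $\varphi=\partial_1^{m+1}\varphi_0$ satisfies
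\[
(2\pi)^{-d}\int\frac{\hat\varphi(\zeta)}{a(z_0,\zeta)}\,d\zeta=-2 .
\]
For $z$ in this face, put
\[
\varphi_z(x)=h^{\nu-m}\varphi((x-z)/h),\qquad v_z=P\varphi_z+G_1S\varphi_z .
\]
Then $L_0v_z=\varphi_z=0$ on $\D$. By scaling,
\begin{equation}
\label{eq:vz}
\|v_z\|_{H^{t+m}(\D)}\le C\|\varphi_z\|_{H^t}\le Ch^{s-m-t}\qquad(0\le t\le s-m).
\end{equation}

Let $\mathcal Z$ be a grid of spacing $h$ in a small fixed neighborhood of $z_0$ in the face, so that $|\mathcal Z|\ge ch^{1-d}$. Let $\Phi=\sum_{z\in\mathcal Z}t_z\varphi_z$ with $|t_z|\le1$. The supports have bounded overlap, and $\varphi$ is a derivative of order $m+1$. Hence $\|\Phi\|_0\le Ch^{\nu-m}$ and $\|\Phi\|_{-m-1}\le Ch^{\nu+1}$. It follows that
\[
\|P\Phi\|_{L^\infty}\le C\sum_j\min\{2^jh^{\nu+1},2^{-jm}h^{\nu-m}\}\le Ch^\nu,\qquad \|G_1S\Phi\|_{L^\infty(\D)}\le Ch^{\nu+1}.
\]
Choosing $t_z=\operatorname{sign}v_z(x)$ gives $\sum_z|v_z(x)|\le Ch^\nu$ for each $x\in\D$. Thus $\sum_zv_z^2\le Ch^{2\nu}$, and some $z\in\mathcal Z$ satisfies
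\begin{equation}
\label{eq:hidden}
\int v_z^2\,d\mu\le Ch^{2\nu+d-1}=C/T .
\end{equation}
Moreover,
\[
h^{-\nu}P\varphi_z(z)=(2\pi)^{-d}\int h^{-m}\mathsf p(z,\zeta/h)\,\hat\varphi(\zeta)\,d\zeta .
\]
The integrand is dominated by $C|\zeta||\hat\varphi_0(\zeta)|$, so the right side tends to $-2$ as $(h,z)\to(0,z_0)$. For a small enough neighborhood and large $T$, we get $v_z(z)\le-h^\nu$. In the linear case, $f=c_1v_z$ with a small constant $c_1$ proves the lemma.

\paragraph{Step 3: the nonlinear correction.}
Let $\mathcal Q(w)=\N[w]-\N[0]-L_0w$. For $t>d/2$, Taylor's formula and (F2) give, on the unit ball of $H^{t+m}(\D)$,
\[
\|\mathcal Q(w)-\mathcal Q(w')\|_{H^t}\le C\big(\|w\|_{H^{t+m}}+\|w'\|_{H^{t+m}}\big)\|w-w'\|_{H^{t+m}} .
\]
First take $t=s-m$. For small $c_1$, the map $w\mapsto c_1v_z-G\mathcal Q(w)$ is a contraction of the ball of radius $2c_1\|v_z\|_{H^s}\le Cc_1$ in $H^s(\D)$. Its fixed point $f$ lies in $\F$ and satisfies $L_0f+\mathcal Q(f)=0$, that is, $\N[f]=\N[0]$.

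Now take $t=(d+1)/2\le s-m$. Then $\|f-c_1v_z\|_{H^{t+m}}\le C\|f\|_{H^{t+m}}^2$. Since $\|f\|_{H^{t+m}}\le Cc_1$ is small, absorbing the square gives $\|f\|_{H^{t+m}}\le2c_1\|v_z\|_{H^{t+m}}$. By \eqref{eq:vz} and $\nu\ge2m+d$,
\[
\|f-c_1v_z\|_{L^\infty(\D)}\le Ch^{2\nu-2m-1}\le Ch^{\nu+d-1}=o(T^{-1/2}).
\]
Together with \eqref{eq:hidden} and $v_z(z)\le-h^\nu$, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bounds, fix a strategy and take Gaussian noise. We may assume that exactly $N$ PDE queries are made. Let $\mu$ and $\pi$ be the expected empirical distributions of the function queries and of the PDE queries when the objective is $0$. If $N=0$, take any $\pi$. We need the following standard change of measure.

\begin{sublemma}
\label{lem:change}
Let $f\in\F$ and $\vartheta>0$ satisfy $\min_\D f\le-\vartheta$, $\int f^2d\mu\le\vartheta^2/16$ and
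\[
\frac T{R_1^2}\int f^2\,d\mu+\frac N{R_2^2}\int(\N[f]-\N[0])^2\,d\pi\le1 .
\]
Then $\E_fR_T\ge T\vartheta/8$.
\end{sublemma}

\begin{proof}
The chain rule gives $\mathrm{KL}(\Prob_0\|\Prob_f)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. By Markov's inequality, the event $\frac1T\sum_tf(x_t)^2\le\vartheta^2/4$ has $\Prob_0$-probability at least $3/4$, hence $\Prob_f$-probability at least $1/4$. On this event $R_T\ge T\vartheta/2$.
\end{proof}

\paragraph{Part (i).}
The initial evaluations cost at most $Cn\le CT\eps$. The complement of $\mathcal G$ contributes at most $C$, and Lemma~\ref{lem:search} bounds the rest by $CT\eps$. Replacing $N$ by $\min\{N,T\}$ changes $\Psi(T,\bar N)$ by at most a factor of two, because $N_1\le T/\log^3T$.

\paragraph{Part (ii).}
Apply Lemma~\ref{lem:change} to the function of Lemma~\ref{lem:hard}, with $\vartheta=cT^{-\nu/(2\nu+d-1)}$. Its hypotheses hold because $T\vartheta^2\to\infty$. This gives the first term of $\Psi$, and settles the case $N\ge N_1$.

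Let $N<N_1$. For a small $\rho$, place $k=\lfloor1/\rho\rfloor^d$ disjoint open cubes of side $\rho$ in $\D$. Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1=\psi(0)$, and put $f_Q=-\vartheta\psi((\cdot-x_Q)/\rho)$. If $\vartheta\le c\rho^\nu$, then
\begin{equation}
\label{eq:bump}
f_Q\in\F,\qquad |f_Q|\le\vartheta\one_Q,\qquad |\N[f_Q]-\N[0]|\le C\vartheta\rho^{-m}\one_Q .
\end{equation}
Some cube has $\mu(Q)+\pi(Q)\le2/k$. So, if $k\ge32$, Lemma~\ref{lem:change} applies with
\[
\vartheta=c\min\big\{\rho^\nu,\ (T\rho^d)^{-1/2},\ N^{-1/2}\rho^{m-d/2}\big\}.
\]
In the three cases of \eqref{eq:rate}, take respectively
\[
\rho=T^{-1/(2s)},\qquad \rho=(N/T)^{1/(2m)},\qquad \rho=N^{-1/(2s-2m)}.
\]
Each choice is at most $T^{-c}$. The minimum equals $\rho^\nu$ in the first and third cases, and $(T\rho^d)^{-1/2}$ in the second. In each case, $T\vartheta$ is a constant times the second term of $\Psi$.

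\paragraph{Part (iii).}
Use the same bumps with $\rho=(\log T/N)^{1/(2s-2m)}$ and $\vartheta=c_1\rho^\nu$. By (ii), we may assume that $T\rho^\nu$ exceeds the first term of $\Psi$. Then $k'=\lceil\vartheta^{-2}\rceil\le T/2$ for large $T$. The hypothesis $N\ge N_0T^a$ gives $T\rho^{2s}\le T^{-a}$ for large $T$.

Condition on the PDE points. Let $\mathcal A_Q$ be the event that at least $k'$ function queries fall in $Q$. Then $\sum_Q\Prob_0(\mathcal A_Q)\le T\vartheta^2$. So at least a third of the cubes both contain at most $3N/k$ PDE points and satisfy
\[
\Prob_0(\mathcal A_Q)\le3T\vartheta^2/k\le CT^{-a}.
\]
For such a cube, stop the experiment at the $k'$-th function query in $Q$, or at the end if there is none. Let $\Lambda$ be the likelihood ratio of $\Prob_{f_Q}$ to $\Prob_0$ at that time. By \eqref{eq:bump}, the sum of the squared mean shifts, each divided by its noise variance, is at most
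\[
Y=k'\vartheta^2/R_1^2+CN\rho^{d-2m}\vartheta^2\le C+Cc_1^2\log T .
\]
Thus $\Lambda^2$ is at most $e^Y$ times the likelihood ratio for the doubled shifts, and so $\E_0\Lambda^2\le e^Y$. For small $c_1$, this is at most $CT^{a/2}$. The Cauchy--Schwarz inequality gives $\Prob_{f_Q}(\mathcal A_Q)\le CT^{-a/4}\le1/2$.

Outside $\mathcal A_Q$, the regret on $f_Q$ is at least $T\vartheta/2$. Averaging over all cubes and then over the PDE points shows that some $f_Q$ has expected regret at least $T\vartheta/12$. \qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

We first round a fractional design by the lower barrier argument of \cite{bss}.

\begin{sublemma}
\label{lem:round}
Let $\psi$ be a random vector in the unit ball of $\mathcal H$, and let $\Sigma=\E\,\psi\otimes\psi$. For every $k\ge0$, there are values $\psi_1,\dots,\psi_k$ of $\psi$ with $k\Sigma\preceq3(I+\sum_i\psi_i\otimes\psi_i)$.
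\end{sublemma}

\begin{proof}
We keep $W=I+\sum_{i\le k}\psi_i\otimes\psi_i-k\Sigma/3$ positive and invertible, with $\tr(\Sigma W^{-1})\le1$. This holds for $k=0$. Given such a $W$, we have $\Sigma\preceq W$. So $U=W-\Sigma/3$ satisfies $U\succeq\frac23W$ and $\tr(\Sigma U^{-1})\le\frac32$. With $y=\tr(\Sigma U^{-1}\Sigma U^{-1})$,
\[
\tr(\Sigma U^{-1})-\tr(\Sigma W^{-1})=\tfrac13\tr(\Sigma U^{-1}\Sigma W^{-1})\le y/3 .
\]
By the Sherman--Morrison formula, adding $\psi\otimes\psi$ to $U$ lowers $\tr(\Sigma U^{-1})$ by
\[
\frac{\langle\psi,U^{-1}\Sigma U^{-1}\psi\rangle}{1+\langle\psi,U^{-1}\psi\rangle}.
\]
The numerator has mean $y$, and the denominator has mean at most $5/2$. Hence some value of $\psi$ makes the ratio at least $y/3$. We take it as $\psi_{k+1}$.
\end{proof}

For probability measures $\mu,\pi$ on $\D$, put $\Sigma_\mu=\int\phi\otimes\phi\,d\mu$, $\Omega_\pi=\int\omega\otimes\omega\,d\pi$ and
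\[
V_{\mu,\pi}=I+T\Sigma_\mu+N\Omega_\pi,\qquad \mathfrak d(\pi)=\sup_\mu\tr\big(T\Sigma_\mu V_{\mu,\pi}^{-1}\big).
\]
The map $M\mapsto\tr(M(I+N\Omega_\pi+M)^{-1})$ is monotone on positive trace-class operators. Hence, for any $\mu,\mu'$, we have $\tr(T\Sigma_{\mu'}V_{\mu',\pi}^{-1})\le\tr(T(\Sigma_{\mu'}+\Sigma_\mu)V_{\mu,\pi}^{-1})$. It follows that
\begin{equation}
\label{eq:dual}
\mathfrak d(\pi)\le2T\max_x\|\phi(x)\|_{V_{\mu,\pi}^{-1}}^2\qquad\text{for every }\mu .
\end{equation}

\paragraph{Upper bound.}
Let $\pi$ be the empirical measure of $Z$. Starting from $V_Z$, add $T$ features $\phi(x_t)$ greedily, each with the largest current variance $\varsigma_t^2\le1$. The determinant identity gives $\sum_t\log(1+\varsigma_t^2)\le2\gamma_T(Z)$. The largest final variance is thus at most $\frac1T\sum_t\varsigma_t^2\le3\gamma_T(Z)/T$. By \eqref{eq:dual}, $\mathfrak d(\pi)\le6\gamma_T(Z)$.

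The strategy starts with a set $S\subset\D$ whose features form a $1/T$-net of $\phi(\D)$, with $\log|S|\le C\log T$. Phase $j\ge0$ has $n_j=2^j$ function queries. If these are completed, it also makes $n_j'=\lfloor Nn_j/T\rfloor$ fresh PDE queries. At most $N$ PDE queries are therefore made.

In phase $j$, let $\mu$ maximize $\log\det V_{\mu,\pi}$ among measures on the current $S$. First-order optimality gives $T\|\phi(x)\|_{V_{\mu,\pi}^{-1}}^2\le\mathfrak d(\pi)$ on $S$. Choose the query points by applying Lemma~\ref{lem:round} to $\mu$ and to $\pi$. Let $V_j$ be $I$ plus the sum of the rank-one operators of all queries of the phase. Then
\[
\frac{n_j}TV_{\mu,\pi}\preceq I+n_j\Sigma_\mu+(n_j'+1)\Omega_\pi\preceq8V_j,
\]
so $\|\phi(x)\|_{V_j^{-1}}^2\le48\gamma_T(Z)/n_j$ on $S$.

Estimate $f$ by $V_j^{-1}(\sum y_t\phi(x_t)+\sum y_i'\omega(z_i))$, using this phase only. Given the past, the design is fixed. At $x$, the bias is at most $B\|\phi(x)\|_{V_j^{-1}}$, and the noise is sub-Gaussian with parameter $\max\{R_1,R_2\}\|\phi(x)\|_{V_j^{-1}}$. By a union bound, with probability $1-\delta$ the error on $S$ is at most
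\[
\vartheta_j=C\sqrt{\gamma_T(Z)\log(T/\delta)/n_j}
\]
in every phase. Discard the points whose estimate exceeds the smallest one by more than $2\vartheta_j$. The best point of the net always survives, and every survivor has regret at most $4\vartheta_j+B/T$. Summing over completed phases gives $R_T\le3B+\sum_j4n_{j+1}\vartheta_j$, which is the claimed bound.

\paragraph{Lower bound.}
Fix a strategy, with $\mu,\pi$ as in Lemma~\ref{lem:change}, whose proof applies unchanged to this model. Lemma~\ref{lem:round} gives $Z$ with $I+N\Omega_\pi\preceq4V_Z$. Let $\mu'$ be the empirical measure of points attaining $\gamma_T(Z)$. Let $\lambda_i\le T$ be the eigenvalues of $V_Z^{-1/2}T\Sigma_{\mu'}V_Z^{-1/2}$. Since $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+\lambda))$,
\[
\frac{2\gamma_{T,N}}{1+\log(1+T)}\le\sum_i\frac{\lambda_i}{1+\lambda_i}=\tr\big(T\Sigma_{\mu'}(V_Z+T\Sigma_{\mu'})^{-1}\big)\le4\,\mathfrak d(\pi).
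\]
By \eqref{eq:dual}, there is a point $x$ for which $\varsigma=\|\phi(x)\|_{V_{\mu,\pi}^{-1}}$ satisfies
\[
T\varsigma^2\ge\frac{\gamma_{T,N}}{4(1+\log(1+T))}\ge16 .
\]
Put $c_1=\min\{B,R_1,R_2\}$ and, following \cite{ma}, $f=-c_1V_{\mu,\pi}^{-1}\phi(x)/\varsigma$. Then $f(x)=-c_1\varsigma$ and
\[
\|f\|_{\mathcal H}^2+T\int f^2\,d\mu+N\int\N[f]^2\,d\pi=c_1^2 .
\]
Lemma~\ref{lem:change} applies with $\vartheta=c_1\varsigma$. It gives $\E_fR_T\ge c_1T\varsigma/8\ge c\sqrt{T\gamma_{T,N}/\log T}$. \qed

\end{document}
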